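# Fractional Dimensions and a Critical Efficiency in Local Certification with Imperfect Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the copy complexity of tolerant certification of Haar-typical $n$-qudit states by product measurements whose detectors have efficiency $\epsilon$ and visibility $v$. It depends on the detectors only through $\eta=\epsilon v^2$, and it undergoes a transition at a critical value $\eta_*$, about $0.2335$ for qubits. For $\eta\ge\eta_*$ the complexity is $\Theta\big([d/(1+(d-1)\eta)]^n n^r\big)$. The integer $r$ follows the tolerance hierarchy that Cao and Bai found for ideal detectors, evaluated at the noninteger dimension $d^2\eta/(d+1-\eta)$. Below $\eta_*$ this dimension stops changing, the exponential rate follows a different law, and each step of the hierarchy costs a noninteger power of $n$ larger than two. Away from the step points, the bounds again match up to constant factors. The same hierarchy fixes, up to an additive constant, the size of the marginals needed for tolerant certification. The proofs rest on a norm bound, free of logarithmic losses, for weight-filtered random states.

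---

**Introduction.**—An experiment that prepares a many-body state can check its output only through the detectors it has. In tolerant certification, the check must accept every state whose fidelity with the target is at least $a$ and reject every state whose fidelity is at most $b$. Reading the qudits one by one is the simplest option, but each detector sometimes fails to fire and sometimes reports the wrong outcome. In a large register, almost every record contains such faults.

The theory for ideal detectors has advanced quickly. Huang, Preskill, and Soleimanifar certified almost all multiqubit targets by single-qubit measurements [1], and Gupta, He, and O'Donnell covered all pure targets by using feedback [2]. Coladangelo and collaborators obtained constant tolerance for typical targets [3,4]. Cao and Bai then settled the problem for product measurements and all fixed thresholds [5]. They showed that $\Theta(n^r)$ copies are needed, where $r$ increases by one whenever the normalized gap $g=(a-b)/(1-b)$ falls to the next step point $\gamma_j(d)$.

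Less is known about imperfect readout. Calibrated noise can be inverted in classical shadows [6,7], and general bounds indicate that undoing noise is exponentially costly [8]. Noise is also known to damp the high-order Fourier coefficients of an output distribution [9]. These results do not give the optimal cost of certification or its dependence on the tolerance.

Our question comes from a feature of Ref. [5]. The step points are defined and analyzed there for every real $d>0$, although only integers $d\ge2$ enter the certification problem. Do the other values govern anything? We show that they govern certification with imperfect detectors. Detector faults lower the effective dimension continuously, until it reaches a value set by the hashing bound and freezes there.

**Certification with imperfect detectors.**—Let $P=|\psi\rangle\langle\psi|$ be a known target on $n$ qudits of dimension $d$, and put $D=d^n$ and $F(\rho)=\operatorname{Tr}(P\rho)$. Given independent copies of $\rho$, a protocol must distinguish $F(\rho)\ge a$ from $F(\rho)\le b$, where $0<b<a\le1$, with both error probabilities at most $\delta$.

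For each copy the protocol selects one POVM per site. It may randomize, adapt to earlier copies, and stop at a random time, but it has no feedback within a copy. The detectors replace each selected effect $E$ by

$$\epsilon\left[vE+(1-v)\operatorname{Tr}(E)\,\mathbb 1/d\right],\tag{1}$$

and add a flagged loss outcome with effect $(1-\epsilon)\mathbb 1$. The constants $\epsilon,v\in(0,1]$ are known, and we put $\eta=\epsilon v^2$. For a qubit, a readout flip with probability $f$ corresponds to $v=1-2f$.

As in Ref. [5], $N_{\max}$ is the least copy budget that a valid protocol can guarantee on every run. The quantity $N_{\exp}\le N_{\max}$ is the least worst-case expected number of copies. A family of target sets $\mathcal G_n$ is Haar-typical if its Haar measure tends to one.

For real $x>0$ and a real polynomial $p$, let $\ell$ and $u$ be the infimum and supremum of $(x+1)^{-w}p(w)$ over integers $w\ge1$. The step points and exponents of Ref. [5] are

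$$\gamma_j(x)=\min_{\deg p\le j,\ p(0)=1}\frac{u-\ell}{1-\ell},\qquad r_x(g)=\min\{j\ge0:g>\gamma_j(x)\}.\tag{2}$$

**The hierarchy at noninteger dimension.**—Let $H$ be the binary entropy in nats, and let $\tau_*\in(0,1/2)$ solve

$$H(\tau_*)+\tau_*\log(d^2-1)=\log d.\tag{3}$$

This is the error rate at which the hashing bound vanishes [10]. Define

$$d_\eta=\frac{d^2\eta}{d+1-\eta},\qquad \eta_*=\frac{\tau_*}{(d-1)(1-\tau_*)},\qquad d_*=d_{\eta_*},\qquad \Lambda=\frac{d+1}{\eta_*}.\tag{4}$$

For qubits, $\tau_*\approx0.1893$, $\eta_*\approx0.2335$, $d_*\approx0.338$, and $\Lambda\approx12.85$.

**Theorem 1 (At or above the critical efficiency).** *Fix $d\ge2$, thresholds $0<b<a\le1$, and detectors with $\eta_*\le\eta<1$. Put $r=r_{d_\eta}(g)$. There is a Haar-typical family such that, for each $\delta_\star<1/2$, both $N_{\exp}$ and $N_{\max}$ are*

$$\Theta\!\left(\left[\frac{d}{1+(d-1)\eta}\right]^{n}n^{r}\log\frac1\delta\right),\tag{5}$$

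*uniformly over $\psi\in\mathcal G_n$ and $0<\delta\le\delta_\star$.*

Setting $\eta=1$ in Eq. (5) gives the theorem of Cao and Bai. For smaller $\eta$, the detectors both impose an exponential overhead and move every step point. Table I lists some qubit values.

| $\eta$ | Base of the exponential | Effective dimension | First step point |
|---|---|---|---|
| $1$ | $1$ | $2$ | $1/3$ |
| $0.9$ | $20/19$ | $12/7$ | $7/19$ |
| $0.6$ | $5/4$ | $1$ | $1/2$ |
| $\eta_*$ | $1.621$ | $0.338$ | $0.748$ |
| $0.1$ | $1.904$ | $0.338$ | $0.748$ |

*Table I. Qubit targets. The last row follows from Theorem 2.*

**Theorem 2 (Below the critical efficiency).** *Fix $d$, $a$, $b$ as above and detectors with $0<\eta<\eta_*$. Suppose that $g$ is not one of the points $\gamma_j(d_*)$. Put $r=r_{d_*}(g)$ and $\beta=\log_\Lambda[(d+1)/\eta]>1$. With the same uniformity as in Theorem 1, both $N_{\exp}$ and $N_{\max}$ are*

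$$\Theta\!\left(\left[\frac{d+1}{\eta}\right]^{\tau_*n}n^{(2r+1/2)\beta}\log\frac1\delta\right).\tag{6}$$

The exponential rates in Eqs. (5) and (6) agree at $\eta_*$, but the polynomial factors do not. One step costs a factor $n$ at $\eta_*$ and a factor $n^{2\beta}$ below it. Both upper bounds use nonadaptive projective measurements, which for qubits are random Pauli measurements.

The transition has a simple origin. Most of the signal that survives the detectors lies in correlators of weight near $\tau_\eta n$, where

$$\tau_\eta=\frac{(d-1)\eta}{1+(d-1)\eta}.\tag{7}$$

An error on $w$ sites attenuates these correlators by about $(d_\eta+1)^{-w}$, which explains the effective dimension. When $\eta<\eta_*$, there are fewer than $D$ correlators of this weight, and a state nearly orthogonal to the target can reproduce all of them. The test must then use heavier correlators, near weight $\tau_*n$. The precise weight depends on the tolerance.

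Let $k_{\min}(\psi)$ be the least $k$ such that no state with $F\ge a$ shares all its $k$-body marginals with a state with $F\le b$.

**Theorem 3 (Marginals needed for a given tolerance).** *Fix $d$, $a$, $b$, suppose that $g$ is not one of the points $\gamma_j(d_*)$, and put $r=r_{d_*}(g)$. On a Haar-typical family,*

$$k_{\min}(\psi)=\tau_*n+\left(2r+\tfrac12\right)\log_\Lambda n+O(1).\tag{8}$$

The constant $\tau_*$ appears in the parameter count of Linden and Wootters for determining a generic pure state exactly from its marginals [11]. Jones and Linden showed that marginals on about half of the sites suffice for that task [12]. Theorem 3 concerns fixed fidelity thresholds and makes no claim about exact uniqueness. It shows that the tolerance hierarchy is present, in the second-order term, even without statistical error.

**Discussion.**—Consider qubits with $(a,b)=(0.99,0.98)$, for which ideal detectors need a constant number of copies. With loss alone, the cost is $\Theta([2/(1+\epsilon)]^n)$ for $\epsilon>3/5$. At $\epsilon=3/5$ it becomes $\Theta(n(5/4)^n)$. No choice of local POVMs or adaptation across copies improves these orders.

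Our proofs follow the architecture of Ref. [5]. We take from it the polynomial envelopes, the finite dual, the shell states, the covering of product POVMs, and the sequential information bound. The new ingredients are weight filters, a correction that erases all low-weight differences between the hard states, and the spectral estimate of Theorem S2. That estimate separates a few large eigenvalues from a random bulk, in the spirit of spiked matrix models [13]. General matrix chaos inequalities [5,14] lose a power of $\log D$ here. Such a loss would alter the power of $n$ in Eq. (6) and the second term of Eq. (8).

Theorems 2 and 3 leave open the step points themselves. At $g=\gamma_j(d_*)$, our proofs give the lower bound with $r=j$ and the upper bound with $r=j+1$. We do not treat uncalibrated detectors or feedback within a copy, and we do not count classical computation.

---

# Supplemental Material

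## I. Conventions and quoted results

Constants $c,C>0$ may depend on $d,\epsilon,v,a,b$, and $n$ is always sufficiently large. A statement holds *typically* if its Haar probability tends to one. We write $\psi=z/\|z\|$ with $z$ a standard complex Gaussian vector, so $D/\|z\|^2\to1$ in probability. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_1$.

Let $Y$ be a real polynomial of degree at most four in the real and imaginary parts of $z$. Hypercontractivity gives $\|Y\|_{L^m}\le(m-1)^2\|Y\|_{L^2}$ for $m\ge2$ [15]. Centering $Y$ and taking $m=n^3$ yields

$$\mathbb P\{|Y-\mathbb EY|>e\,n^6\sqrt{\operatorname{Var}Y}\}\le e^{-n^3}.\tag{S1}$$

We use four results of Ref. [5]. The numbers in parentheses refer to its Supplemental Material.

**(A)** (Propositions S2, S6, S29.) For each real $x>0$, the minimum in Eq. (2) is attained. The sequence $\gamma_j(x)$ starts at $1/(x+1)$ and decreases strictly to zero.

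**(B)** (Theorem S5 and the identities following it.) Let $\alpha=1/(x+1)$ and $j\ge0$. There are positive integers $w_1<\dots<w_{j+1}$ and nonzero real weights $\mu_1,\dots,\mu_{j+1},\mu_\infty$ that sum to one. The positive weights sum to $1/\gamma_j(x)$, and

$$\sum_{i=1}^{j+1}\mu_i\alpha^{w_i}\binom{w_i}{l}=\mathbf 1_{\{l=0\}}\qquad(0\le l\le j).\tag{S2}$$

**(C)** (Lemma S10.) Take the vectors $W\psi$, for the $m$ Weyl operators of weight at most $L$, as the columns of a matrix. This matrix is within $1/n$ of an isometry in operator norm, except with probability at most $n^2m^2/D$.

**(D)** (Lemma S20.) Let $\rho_1,\rho_2$ lie in opposite promise classes. Suppose every available measurement gives outcome laws with $D_{\rm KL}(\rho_1\|\rho_2)\le\kappa$. Then

$$N_{\exp}\ge\kappa^{-1}(1-2\delta)\log\frac{1-\delta}{\delta}.$$

The lemma is stated for all product POVMs, but its proof uses the hypothesis only for those the protocol selects. For $\delta\le\delta_\star$, the right side is at least $c_{\delta_\star}\kappa^{-1}\log(1/\delta)$.

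## II. Weight decomposition

Let $T,W$ range over the $D^2$ Weyl operators, labeled by $\mathbb Z_d^{2n}$. The weight $|T|$ counts nonidentity factors. Define the bicharacter $\chi$ by $TWT^\dagger W^\dagger=\chi(T,W)\mathbb 1$. Put $q=d^2-1$ and

$$m_t=\binom nt q^t,\qquad P_t=\frac1D\sum_{|T|=t}\operatorname{Tr}(T^\dagger P)\,T,\qquad I_t=\frac{m_t}{D}\left(\frac{\eta}{d+1}\right)^t.$$

Thus $P=\sum_tP_t$ and $P_0=\mathbb 1/D$. The numbers $I_t$ sum to

$$I=\left[\frac{1+(d-1)\eta}{d}\right]^n,$$

and $I_t/I$ is the binomial law with parameters $n$ and $\tau_\eta$.

Fix $\tau_0\in(0,\tau_*)$ so small that $\sum_{t\le\tau_0n}m_t\le D^{1/4}$. The derivative of $H(\tau)+\tau\log q$ at $\tau_*$ is $\log\Lambda$. Stirling's formula therefore gives

$$m_k/D=\Theta\big(n^{-1/2}\Lambda^{k-\tau_*n}\big)\qquad\text{for }|k-\tau_*n|=O(\sqrt n).\tag{S3}$$

Equation (3) also shows that $(d+1)^k/D$ is exponentially small in this range.

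Let $S,J\subseteq[n]$ have sizes $t$ and $w$, with either of them uniformly random. Define the normalized Krawtchouk polynomial

$$K_t(w)=K^{(n)}_t(w)=\mathbb E\,(-1/q)^{|S\cap J|}.$$

It is the average of $\chi(T,W)$ over $|T|=t$ for a fixed $W$ of weight $w$, and also the average over $|W|=w$ for a fixed $T$ of weight $t$. Write $\nabla$ for the forward difference in $t$, and $(w)_j$ for the falling factorial. Put $\alpha(\tau)=1-d^2\tau/q$. Direct substitution gives

$$\alpha(\tau_\eta)=\frac1{d_\eta+1},\qquad \tau_{\eta_*}=\tau_*.$$

**Lemma S1.** *For $0\le\theta\le1$,*

$$\mathbb E\,\theta^{|S\cap J|}\le[1-(1-\theta)t/n]^w,\qquad |K_t(w)|\le[1-2t/(3n)]^w.\tag{S4}$$

*For $t\le n-j$,*

$$\nabla^jK^{(n)}_t(w)=\left(-\frac{d^2}{q}\right)^j\frac{(w)_j}{(n)_j}K^{(n-j)}_t(w-j),\tag{S5}$$

*where the right side is zero if $w<j$. If $w$ is fixed and $t/n\to\tau$, then $K_t(w)\to\alpha(\tau)^w$.*

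*Proof.* With $S$ fixed and $J$ random, the first bound is Maclaurin's inequality. The second follows from it because $q\ge3$.

Now let $S$ consist of the first $t$ sites in a random ordering. The next site lies in $J$ with probability $w/n$. In that case the product changes by $-d^2/q$ times its value, and $S$ is uniform among the other $n-1$ sites. This proves Eq. (S5) for $j=1$, and iteration gives the general case. Finally, $|S\cap J|$ converges in law to $\mathrm{Bin}(w,\tau)$. ∎

For real coefficients $\lambda_T$ depending only on $|T|$, Fourier inversion on the labels gives

$$\mathcal L_\lambda(A):=\sum_T\lambda_T\operatorname{Tr}(T^\dagger A)\,T=\sum_Wc_W\,WAW^\dagger,\qquad c_W=\frac1D\sum_T\lambda_T\chi(T,W).\tag{S6}$$

Moreover, $\sum_Wc_W^2=\sum_T\lambda_T^2$.

A *filter* is a real sequence $\omega=(\omega_t)$ that does not depend on $\psi$. Taking $\lambda_T=\omega_{|T|}D/m_{|T|}$ defines

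$$B_\omega=\sum_t\omega_t\frac{D^2}{m_t}P_t=\sum_Wc_{|W|}WPW^\dagger,\qquad c_w=\sum_t\omega_tK_t(w).\tag{S7}$$

We associate two further parameters with a filter:

$$s(\omega)^2=\sum_t\omega_t^2\frac D{m_t},\qquad \vartheta(\omega)=\Big\|\sum_t\frac{\omega_t}{m_t}\sum_{|T|=t}T\otimes T^\dagger\Big\|\le\sum_t|\omega_t|.$$

On one site, $q^{-1}\sum_{T\ne\mathbb 1}T\otimes T^\dagger$ has eigenvalues $1/(d+1)$ and $-1/(d-1)$. Hence

$$\vartheta(\omega)\le\sum_t2^{-t}|\omega_t|\quad(d\ge3),\qquad \vartheta(\omega)=\max_w\Big|\sum_t(-1)^t\omega_tK_t(w)\Big|\quad(d=2).\tag{S8}$$

For qubits, $\vartheta$ measures the response of the filter to the spin-flipped target.

## III. A spectral estimate without logarithmic loss

**Theorem S2.** *Let $L=\lceil\log^2n\rceil$. Suppose that $\omega$ is supported on $t\ge\tau_0n$, that $\sum_t|\omega_t|\le n^{O(1)}$, and that $s(\omega)\le1$. Then typically*

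$$\Big\|B_\omega-\sum_{|W|\le L}c_{|W|}WPW^\dagger\Big\|\le21\sqrt d\,[s(\omega)+\vartheta(\omega)]+o(1).\tag{S9}$$

We expand a moment of order $2n$ as a sum over permutations. Every term obeys a bound of Khintchine type, in the manner of Ref. [16]. All but $10^{2n}$ of the terms turn out to be negligible, because they have many long cycles or because their commutation phases cancel. Such cancellation is familiar from quantum spin glasses [17], but here it is needed at an order proportional to $n$.

### A. The moment expansion

Throughout this section, $\Gamma\ge1$ denotes a quantity of size $e^{O(\log^3n)}$. There are at most $\Gamma$ operators of weight at most $L$. Put

$$\lambda'_T=\frac1D\sum_{|W|\le L}c_{|W|}\chi(W,T),\qquad \lambda_T=\Big(\omega_{|T|}\frac{D}{m_{|T|}}-\lambda'_T\Big)\mathbf 1_{\{|T|\ge\tau_0n\}}.$$

Since $|\lambda'_T|\le\Gamma/D$, the operator in Eq. (S9) is within $\Gamma D^{-3/4}$ of

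$$\mathcal L_\lambda(P)=\frac{D}{\|z\|^2}X,\qquad X=\frac1D\sum_T\lambda_T(z^\dagger T^\dagger z)\,T.$$

The matrix $X$ is Hermitian, and $D^{-1}\sum_T|\lambda_T|\le\Gamma$.

Let $\varrho$ be the largest of

$$\Big(\frac1D\sum_T\lambda_T^2\Big)^{1/2},\qquad\Big\|\frac1D\sum_T\lambda_T\,T\otimes\bar T\Big\|,\qquad\Big\|\frac1D\sum_T\lambda_T\,T\otimes T^\dagger\Big\|.\tag{S10}$$

We estimate these in turn.

- The first is at most $s(\omega)$, by Parseval's identity.
- The operator in the second is diagonal in the Bell basis. Its norm is at most $\max_{w>L}|c_w|+o(1)$, which tends to zero by Eq. (S4).
- The third is at most $\vartheta(\omega)+o(1)$. Indeed, $\sum_T\chi(W,T)T\otimes T^\dagger$ is $D$ times a unitary, so $\lambda'$ contributes at most $\Gamma/D$.

Thus $\varrho\le s(\omega)+\vartheta(\omega)+o(1)$.

Wick's formula gives $\mathbb E\operatorname{Tr}X^{2n}=\sum_{\pi\in S_{2n}}\Phi(\pi)$, where

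$$\Phi(\pi)=D^{-2n}\sum_{T_1,\dots,T_{2n}}\Big(\prod_j\lambda_{T_j}\Big)\operatorname{Tr}(T_1\cdots T_{2n})\prod_{\text{cycles }\mathcal C}\operatorname{Tr}\Big(\prod_{j\in\mathcal C}T_j^\dagger\Big).\tag{S11}$$

The last product of operators is taken in cyclic order. Permutations with a fixed point contribute zero, since $\lambda_{\mathbb 1}=0$, and we discard them. Call a cycle *long* if its length is at least three.

**Lemma S3.** *Every $\pi$ satisfies $|\Phi(\pi)|\le D\varrho^{2n}$. If $\pi$ has $h$ long cycles, then also $|\Phi(\pi)|\le D\Gamma^{2n}e^{-chn}$.*

*Proof.* The number $\Phi(\pi)$ is a contraction of $2n$ copies of the four-index tensor $D^{-1}\sum_T\lambda_TT\otimes T^\dagger$. Fix the index that closes the first trace, which has $D$ possible values, and apply the tensors in the order $1,\dots,2n$.

Each tensor acts as a linear map from indices shared with earlier tensors to indices shared with later ones. Its first factor supplies one input and one output. Its second factor supplies zero, one, or two inputs. With zero or two, Weyl orthogonality shows that the norm of the map is the first quantity in Eq. (S10). With one, it is the second or third. This proves the first bound.

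For the second bound, take absolute values in Eq. (S11). The first trace contributes at most $D$. A cycle of length $l$ contributes

$$D^{1-l}\sum_{T_1\cdots T_l\propto\mathbb 1}\prod_j|\lambda_{T_j}|=\frac1D\sum_W\tilde c_W^{\,l},\qquad \tilde c_W=\frac1D\sum_T|\lambda_T|\chi(T,W).$$

For $l=2$, this is at most one by Parseval's identity. Equation (S4) gives $|\tilde c_W|\le\Gamma(1-2\tau_0/3)^{|W|}$. For $l\ge3$, split the sum at $|W|=\tau_0n$. The result is at most

$$D^{-3/4}\Gamma^l+(\Gamma e^{-cn})^{l-2}\le2\Gamma^le^{-cn}.$$

Multiplying over the cycles proves the claim. ∎

### B. Cancellation of commutation phases

We now rewrite Eq. (S11) as a single trace. In a two-cycle $\{j<j'\}$, summing over $T_{j'}$ puts $T_j^\dagger$ at position $j'$ of the first trace. It leaves one variable $T_j$ with coefficient $\lambda_{T_j}^2/D$.

For each long cycle, apply $\operatorname{Tr}(Y)\mathbb 1=D\,\mathbb E_W[WYW^\dagger]$, with $W$ uniform, and append the resulting word to the first trace. Conjugation by $W$ only multiplies each letter by a character. Each variable of a long cycle has coefficient $\lambda_{T_j}/D$.

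We obtain a word of length at most $4n$ in which every variable $T_e$ occurs once and is later followed by $T_e^\dagger$. Join these two positions by a chord $e$. The chord diagram and the list of lengths of the long cycles together determine $\pi$.

Put $G_{ee'}=1$ if the chords $e,e'$ cross and $e$ opens first. Put $G_{ee'}=-1$ if they cross and $e'$ opens first, and $G_{ee'}=0$ otherwise. The commutation relations show that the word equals $\prod_{\{e,e'\}}\chi(T_e,T_{e'})^{G_{ee'}}$ times the identity. Therefore

$$|\Phi(\pi)|\le D^{h+1}\Gamma^{2n}\,\Big|\mathbb E\prod_e\theta_e(T_e)\prod_{\{e,e'\}}\chi(T_e,T_{e'})^{G_{ee'}}\Big|\tag{S12}$$

for some functions with $|\theta_e|\le1$. Here the $T_e$ are independent. Each has weight at least $\tau_0n$ and is uniform given its weight.

Fix a prime $\mathfrak p$ dividing $d$. Let $R(\pi)$ be the largest size of a square submatrix $G[A,B]$ that is invertible modulo $\mathfrak p$, where $A$ and $B$ are disjoint sets of chords.

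**Lemma S4.** *The expectation in Eq. (S12) has modulus at most $e^{-cnR(\pi)}$.*

*Proof.* Choose $A,B$ of size $R=R(\pi)$ as in the definition. Condition on all variables outside $A\cup B$ and on the supports of those in $A\cup B$. The integrand becomes a bounded function of the $A$ variables, times a bounded function of the $B$ variables, times the kernel

$$\prod_{e\in A,\,e'\in B}\chi(T_e,T_{e'})^{G_{ee'}}.$$

Its expectation is at most the $L^2$ operator norm of this kernel. Given the supports, that norm is a product over sites.

At site $i$, let $A_i$ and $B_i$ be the chords whose supports contain $i$. Let $R_i$ be the rank of $G[A_i,B_i]$ modulo $\mathfrak p$, and select an invertible submatrix $G'$ of that size. Fixing the other local variables only multiplies rows and columns of the kernel by phases. By Cauchy–Schwarz, it therefore suffices to bound the kernel $\chi(x,G'y)$ on $\mathbb Z_d^{2R_i}\times\mathbb Z_d^{2R_i}$.

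For uniform $x$ and $y$, orthogonality of characters gives the norm $|\operatorname{Im}G'|^{-1/2}\le\mathfrak p^{-R_i}\le2^{-R_i}$. Our local labels are conditioned to be nonzero, so their density on each side is at most $(4/3)^{R_i}$. The norm at site $i$ is thus at most $(2/3)^{R_i}$.

It remains to average over the supports. Condition on their sizes $t_e$. The uniform law on sets of size $t_e$ is at most $n+1$ times the law that includes each site independently with probability $t_e/n\ge\tau_0$. Under these product laws the $R_i$ are independent.

The rows of $G[A_i,B]$ are linearly independent, and their number stochastically dominates $\mathrm{Bin}(R,\tau_0)$. Given $A_i$, choose equally many linearly independent columns. Each of them belongs to $B_i$ independently with probability at least $\tau_0$. Hence $R_i$ dominates $\mathrm{Bin}(R,\tau_0^2)$, and

$$\mathbb E\prod_i(2/3)^{R_i}\le(n+1)^{2R}(1-\tau_0^2/3)^{nR}\le e^{-cnR}.\qquad∎$$

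### C. Counting the remaining permutations

**Lemma S5.** *At most $10^{2n}$ permutations without fixed points have fewer than $\log^4n$ long cycles and satisfy $R(\pi)<\log^5n$.*

*Proof.* Choose $A,B$ attaining $R(\pi)$, possibly empty. For distinct chords $e,e'\notin A\cup B$, the matrix $G[A\cup\{e\},B\cup\{e'\}]$ is singular modulo $\mathfrak p$. Its Schur complement therefore vanishes:

$$G_{ee'}\equiv G[e,B]\,G[A,B]^{-1}\,G[A,e']\pmod{\mathfrak p}.\tag{S13}$$

The endpoints of $A\cup B$ cut the word into $O(\log^5n)$ intervals. Define the *type* of any other chord to be the pair of intervals containing its endpoints. The right side of Eq. (S13) depends only on the types of $e$ and $e'$. Since $G_{ee'}\in\{0,\pm1\}$, the types determine whether the two chords cross. This has two consequences.

First, chords of one type either all cross each other or are pairwise noncrossing. In either case, their opening and closing positions determine their matching.

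Second, consider two chords that join one interval to two other, distinct intervals. They cross for exactly one of the two orders of their endpoints in the common interval. That order is thus fixed by the destinations. Among the positions of an interval whose chords leave it, those with the same destination are therefore consecutive.

It follows that $\pi$ is determined by the following data:

1. The lengths of the long cycles and the chords in $A\cup B$.
2. For each other position, whether its chord opens there and stays in the interval, closes there and stays in the interval, or leaves the interval.
3. For each interval, the ordered list of destinations and their multiplicities.
4. For each type, whether its chords cross.

The second item has at most $3^{4n}$ values. The others together have $e^{O(\log^{11}n)}$ values. The product is at most $10^{2n}$. ∎

*Proof of Theorem S2.* We have $(2n)!\,\Gamma^{2n}=e^{O(n\log^3n)}$. By Lemma S3, the permutations with at least $\log^4n$ long cycles contribute $e^{-\Omega(n\log^4n)}$ in total. Among the others, those with $R(\pi)\ge\log^5n$ contribute $e^{-\Omega(n\log^5n)}$, by Eq. (S12) and Lemma S4. Applying Lemmas S3 and S5 to the rest gives

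$$\mathbb E\operatorname{Tr}X^{2n}\le(10\sqrt d\,\varrho)^{2n}+n^{-2n}.$$

By Markov's inequality, $\|X\|\le20\sqrt d\,\varrho+2/n$ with probability at least $1-4^{-n}$. Typically $D/\|z\|^2\le21/20$, which proves Eq. (S9). ∎

## IV. Filters and achievable budgets

### A. Realizing a polynomial envelope

**Lemma S6.** *Fix $\tau\in[\tau_*,1-1/d)$ and a polynomial $p$ of degree at most $r$ with $p(0)=1$. Let $k,h$ be integers with $k/n\to\tau$ and $1\le h=O(\sqrt n)$. There is a filter supported on $[k,k+2(r+1)h]$ such that*

$$|\omega_t|\le\frac Ch\left(\frac nh\right)^r,\qquad\max_w|c_w-\alpha(\tau)^wp(w)|\to0,\qquad\vartheta(\omega)\to0.\tag{S14}$$

*The constant $C$ depends only on $d,\tau,p$.*

*Proof.* Put $\alpha=\alpha(\tau)$ and expand $p(w)=\sum_{j\le r}p_j(w)_j(-d^2/(q\alpha))^j$. Let $Z$ be a sum of $r+1$ independent uniform variables on $\{0,\dots,2h-1\}$. Define $\omega$ by requiring, for every function $\phi$,

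$$\sum_t\omega_t\phi(t)=\sum_{j\le r}p_j\,(n)_j\,\mathbb E\,\nabla^j\phi(k+Z).$$

The first difference of one uniform law has $\ell^1$ norm $1/h$, and the law itself is bounded by $1/(2h)$. For $j\le r$, the $j$th difference of the law of $Z$ is therefore bounded by $h^{-j-1}$. This gives the estimate on $\omega_t$.

Equation (S5) gives

$$c_w=\sum_{j\le r}p_j(-d^2/q)^j(w)_j\,\mathbb EK^{(n-j)}_{k+Z}(w-j).$$

For each fixed $w$ this tends to $\alpha^wp(w)$. The convergence is uniform, since Eq. (S4) gives $|c_w|\le C(w+1)^r(1-2\tau_0/3)^w$.

For $d\ge3$, the last assertion follows at once from Eq. (S8). For $d=2$, note that each uniform summand of $Z$ is a fair bit plus an independent variable. Averaging $(-1)^t\phi(t)$ over a shift by a fair bit gives $-\tfrac12(-1)^t\nabla\phi(t)$. Using all $r+1$ bits, and then Eqs. (S4) and (S5), we obtain

$$\vartheta(\omega)\le Cn^r\max_{w}\max_{\tau_0n\le t\le n-r-1}|\nabla^{r+1}K_t(w)|=O(1/n).\qquad∎$$

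Let $\ell\le0\le u$ be the envelopes of $p$ at $x=1/\alpha(\tau)-1$, and suppose $s(\omega)\le1$. By (C), the vectors $W\psi$ with $|W|\le L$ can typically be replaced by orthonormal vectors at a cost $o(1)$ in operator norm. Theorem S2 and Lemma S6 then give

$$P+\ell(\mathbb 1-P)-\kappa_n\mathbb 1\preceq B_\omega\preceq P+u(\mathbb 1-P)+\kappa_n\mathbb 1,\qquad\kappa_n=21\sqrt d\,s(\omega)+o(1).\tag{S15}$$

Take $r=r_x(g)$ and let $p$ attain $\gamma_r(x)$. Then $u<1$, and

$$\Delta:=[\ell+(1-\ell)a]-[u+(1-u)b]=(1-b)(1-\ell)[g-\gamma_r(x)]>0.$$

Consequently, once $s(\omega)$ is below a suitable constant $s_0\in(0,1]$, the values of $\operatorname{Tr}(\rho B_\omega)$ on the two promise classes are typically separated by at least $\Delta/2$.

### B. Estimating the filtered operator

Dephasing in a Haar-random basis acts on average as $A\mapsto(A+\operatorname{Tr}(A)\mathbb 1)/(d+1)$. By Carathéodory's theorem, a finite weighted set of bases has the same average. For qubits, the three Pauli bases suffice. Draw the basis at every site independently from this set.

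The record $y$ can be generated by first drawing the ideal outcome $x\in\mathbb Z_d^n$ and then applying the detector noise classically. Let $\zeta$ range over the characters of $\mathbb Z_d^n$, and let $|\zeta|$ be the size of the support of $\zeta$. Set $\zeta(y)=0$ if a site in that support was lost. With $\psi_x$ the amplitudes in the chosen bases, define the score

$$f(y)=\sum_\zeta e_{|\zeta|}\Big(\sum_{x'}|\psi_{x'}|^2\,\overline{\zeta(x')}\Big)\zeta(y),\qquad e_t=\omega_t\frac D{m_t}\left(\frac{d+1}{\epsilon v}\right)^t.$$

**Lemma S7.** *Let $\eta<1$, and let $\omega$ be supported on $[\tau_0n,(1-1/d)n]$. Then $\mathbb E[f\,|\,\rho]=\operatorname{Tr}(\rho B_\omega)$. Typically, every $\rho$ satisfies*

$$\mathbb E[f^2\,|\,\rho]\le3V,\qquad V=\sum_t\omega_t^2/I_t.$$

*Proof.* We have $\mathbb E[\zeta(y)|x]=(\epsilon v)^{|\zeta|}\zeta(x)$. The terms of degree $t$ therefore have conditional mean $e_t(\epsilon v)^tD\langle x|P_t|x\rangle$. Averaged dephasing multiplies $P_t$ by $(d+1)^{-t}$, which proves the formula for the mean.

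Now fix the bases and $x$. The variables $\xi_{x'}=|z_{x'}|^2-1$ are independent, with mean zero, variance one, and fourth moment nine. We can write

$$\mathbb E[f^2|x]=(D/\|z\|^2)^2\,\xi^{\mathsf T}Q\xi.$$

The Fourier transform takes the real symmetric matrix $Q$ to the matrix with entries

$$D^{-1}e_{|\zeta|}e_{|\zeta'|}\mathcal K_{\zeta\zeta'},\qquad \mathcal K_{\zeta\zeta'}=\mathbb E[\overline{\zeta(y)}\zeta'(y)\,|\,x].$$

Since $\mathcal K_{\zeta\zeta}=\epsilon^{|\zeta|}$, summing the diagonal gives $\operatorname{Tr}Q=V$.

The entry $\mathcal K_{\zeta\zeta'}$ factors over sites. A site in exactly one of the two supports $S,S'$ contributes modulus $\epsilon v$. Applying Cauchy–Schwarz at the other sites gives

$$|\mathcal K_{\zeta\zeta'}|^2\le\eta^{|S\triangle S'|}\,\mathcal K_{\zeta\zeta}\,\mathcal K_{\zeta'\zeta'}.$$

Hence $\|Q\|_{\rm F}^2\le V^2\,\mathbb E\,\eta^{|S\setminus S'|}$, where $S,S'$ are independent permutation-invariant random sets whose sizes lie in the support of $\omega$. By Eq. (S4), the expectation is at most $[1-(1-\eta)\tau_0]^{n/d}$.

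Thus $\xi^{\mathsf T}Q\xi$ has mean $V$ and variance at most $8\|Q\|_{\rm F}^2\le8V^2e^{-cn}$. By Eq. (S1), it exceeds $2V$ with probability at most $e^{-n^3}$. There are only $e^{O(n)}$ choices of bases and $x$. Typically, then, $\mathbb E[f^2|x]\le3V$ for all of them, and averaging over $x$ covers every $\rho$. ∎

A median of block means now gives

$$N_{\max}\le C(1+V)\log(1/\delta)\tag{S16}$$

for every filter of Sec. IV A with $s(\omega)\le s_0$.

## V. Hard states and their information content

### A. A bound for all product measurements

Refining a local POVM cannot reduce the information in its noisy version. We may therefore assume that the selected effects are $d\,\Pi_{y_i}\nu_i(\mathrm dy_i)$, where $\Pi_{y_i}$ is a rank-one projector and $\int\Pi_{y_i}\,\mathrm d\nu_i=\mathbb 1/d$. For the resulting product POVM $M$, put $\Pi_y=\bigotimes_i\Pi_{y_i}$, $\nu=\bigotimes_i\nu_i$, and

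$$Q_t(M)=\int[D\operatorname{Tr}(P_t\Pi_y)]^2\,\mathrm d\nu.$$

The next proof adapts the covering argument of Ref. [5, Lemma S18] to the components $P_t$.

**Lemma S8.** *Typically, for every $t\ge1$ and every $M$,*

$$Q_t(M)\le\frac CD\left[\frac{m_t}{(d+1)^t}+n^{12}\right],\qquad D\|P_t\|_{\rm F}^2\le\frac CD\left[m_t+n^{12}(d+1)^t\right].\tag{S17}$$

*Proof.* Put $n_t=m_t/(d+1)^t=\binom nt(d-1)^t\le D$, and let $H_y$ be the weight-$t$ component of $\Pi_y$. Then $Q_t(M)=(D/\|z\|^2)^2\,Y$, where $Y=\int(z^\dagger H_yz)^2\,\mathrm d\nu$. Expanding over supports gives

$$\operatorname{Tr}H_y=0,\qquad\operatorname{Tr}H_y^2=\frac{n_t}D,\qquad\int H_y^2\,\mathrm d\nu=\frac{n_t}{D^2}\mathbb 1.$$

On Hermitian matrices, define the local frame operators $\mathcal S_i(A)=\int\operatorname{Tr}(A\Pi_{y_i})\Pi_{y_i}\,\mathrm d\nu_i$. The inequality $[\operatorname{Tr}(A\Pi)]^2\le\operatorname{Tr}(A^2\Pi)$ gives $\|\mathcal S_i\|\le1/d$. The frame operator of the $H_y$ is a compression of $\bigotimes_i\mathcal S_i$. It therefore has norm at most $1/D$, and its trace is $n_t/D$.

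For traceless Hermitian $A,B$, Wick's formula gives

$$\operatorname{Cov}\big((z^\dagger Az)^2,(z^\dagger Bz)^2\big)=2(\operatorname{Tr}AB)^2+2\operatorname{Tr}(ABAB)+4\operatorname{Tr}(A^2B^2).$$

Using $|\operatorname{Tr}(ABAB)|\le\operatorname{Tr}(A^2B^2)$ and integrating, we find

$$\mathbb EY=\frac{n_t}D,\qquad\operatorname{Var}Y\le\frac{2n_t}{D^2}+\frac{6n_t^2}{D^3}\le\frac{8n_t}{D^2}.$$

By Eq. (S1), $Y\le(2n_t+15n^{12})/D$ except with probability $e^{-n^3}$.

Finally, $Q_t(M)=D^2\operatorname{Tr}[P_t(\bigotimes_i\mathcal S_i)(P_t)]$ depends only on the local frames. These form a bounded set in a space of fixed dimension. Cover that set at scale $1/(nD^3)$. The product cover has $e^{O(n^2)}$ elements and approximates every $Q_t(M)$ within $1/D$. A union bound over the cover and over $t$ proves the first estimate.

The second estimate is the case of the Haar POVM, for which $Q_t=(d+1)^{-t}D\|P_t\|_{\rm F}^2$. ∎

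**Lemma S9.** *Suppose that Eq. (S17) holds, that $\rho_1-\rho_2=\sum_{t\ge1}\varphi_tP_t$, and that $\rho_2\succeq c\mathbb 1/D$. Then every available measurement satisfies*

$$D_{\rm KL}(\rho_1\|\rho_2)\le C\sum_{t\ge1}\varphi_t^2\left[I_t+\frac{n^{12}\eta^t}{D}\right].\tag{S18}$$

*Proof.* Take densities relative to the noisy outcome law of $\mathbb 1/D$. Let $P_S$ be the component of $P$ with support exactly $S$. Its density is $v^{|S|}D\operatorname{Tr}(P_S\Pi_y)$ when all sites of $S$ are detected, and zero otherwise.

This function depends only on the sites in $S$ and has mean zero in each of them. Different supports are therefore orthogonal, and the difference of the two outcome densities has squared norm $\sum_t\varphi_t^2\eta^tQ_t(M)$. The density of $\rho_2$ is at least $c$. Now use $D_{\rm KL}\le\chi^2$ and Lemma S8. ∎

### B. Shell mixtures

Following Ref. [5], define the shell states

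$$\varsigma_w=\frac1{m_w}\sum_{|W|=w}WPW^\dagger=\sum_tK_t(w)P_t,\qquad\varsigma_\infty=\mathbb 1/D.$$

For $w\ge1$, the Haar mean of $F(\varsigma_w)$ is $1/(D+1)$. Any fixed finite collection of shells thus typically has fidelities at most $D^{-1/2}$.

Take nodes $w_1,\dots,w_{j+1},w_\infty=\infty$ and real weights $\mu_i$ that sum to one. Let $1/\gamma$ be the sum of the positive weights, and put

$$\sigma_H=\gamma\Big(P+\sum_{\mu_i<0}|\mu_i|\varsigma_{w_i}\Big),\qquad\sigma_L=\gamma\sum_{\mu_i>0}\mu_i\varsigma_{w_i},\tag{S19}$$

where the sums include the node $\infty$. These are states with $F(\sigma_H)\ge\gamma$ and, typically, $F(\sigma_L)\le D^{-1/2}$. One of them dominates $\gamma|\mu_\infty|\mathbb 1/D$. Their difference is

$$\sigma_H-\sigma_L=\gamma\sum_{t\ge1}\varphi_t P_t,\qquad\varphi_t=1-\sum_{i=1}^{j+1}\mu_iK_t(w_i).\tag{S20}$$

**Proposition S10.** *Let $0<\eta<1$ and $r=r_{d_\eta}(g)$. Typically there are states in opposite promise classes whose divergence, in one order, is at most $CIn^{-r}$ for every available measurement.*

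*Proof.* If $r=0$, take $\rho_1=P$ and $\rho_2=\mathbb 1/D$ in Lemma S9. The second term in Eq. (S18) sums to $O(n^{12}/D)$, which is exponentially smaller than $I$.

If $r\ge1$, put $j=r-1$, so that $g\le\gamma_j(d_\eta)$. Use the weights (B) at $x=d_\eta$, and set

$$\rho_H=bP+(1-b)\sigma_H,\qquad\rho_L=b'P+(1-b')\sigma_L,\qquad b'=b-D^{-1/2}.$$

Then $F(\rho_H)\ge a$ and $F(\rho_L)\le b$. Moreover,

$$\rho_H-\rho_L=(1-b)(\sigma_H-\sigma_L)+D^{-1/2}(P-\sigma_L).$$

The coefficients of $P_t$ in $P-\sigma_L$ are bounded, so the last term contributes $O(I/D)$ to Eq. (S18). It remains to bound $\sum_tI_t\varphi_t^2$.

Let $S$ contain each site independently with probability $\tau_\eta$. The sum is then at most $I\,\mathbb E\varphi_{|S|}^2$. Put $X_i=-1/q$ for $i\in S$, and $X_i=1$ otherwise. These variables are independent with mean $\alpha=1/(d_\eta+1)$. Expanding around the mean gives

$$K_{|S|}(w)=\binom nw^{-1}\sum_{|J|=w}\prod_{i\in J}X_i=\sum_{l=0}^w\binom wl\alpha^{w-l}E_l,\qquad E_l=\binom nl^{-1}\sum_{|J|=l}\prod_{i\in J}(X_i-\alpha).$$

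By Eq. (S2), the terms with $l\le j$ cancel in $\varphi_{|S|}$. Only finitely many terms remain, and $\mathbb EE_l^2=O(n^{-l})$. Hence $\mathbb E\varphi_{|S|}^2=O(n^{-r})$. Apply Lemma S9, taking as $\rho_2$ the state with a maximally mixed component. ∎

### C. Erasing the low-weight differences

**Proposition S11.** *Suppose that $g$ is not one of the points $\gamma_j(d_*)$, and put $r=r_{d_*}(g)$. For a sufficiently large constant $A$, let $k$ be the largest integer below $n/2$ with $m_k\le n^{2r}D/A$. Typically there are states in opposite promise classes such that one of them dominates $c\mathbb 1/D$ and their difference is*

$$\sum_{t>k}\varphi'_tP_t,\qquad|\varphi'_t|\le C\left(\frac{t-k}{n}\right)^r.\tag{S21}$$

*Proof.* Equation (S3) gives $k/n\to\tau_*$. We also have $m_{t-1}\le m_t/3$ for $t\le k$.

*The case $r=0$.* Take $\rho_H=P$ and $\rho_L=\mathbb 1/D+\sum_{1\le t\le k}P_t$. It suffices to show that $\|D\sum_{1\le t\le k}P_t\|\le1/2$. Then $\rho_L$ is a state between $\mathbb 1/(2D)$ and $3\mathbb 1/(2D)$, so $F(\rho_L)\le b$.

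Since $\mathbb E|\operatorname{Tr}(T^\dagger P)|\le D^{-1/2}$ for $T\ne\mathbb 1$, the terms with $t<\tau_0n$ have total expected norm at most $D^{-1/4}$. The remaining terms form $B_\omega$ with $\omega_t=m_t/D$ on $[\tau_0n,k]$. For this filter, each of $s(\omega)^2$, $\vartheta(\omega)$, and $\max_w|c_w|$ is at most $2/A$. Theorem S2 and (C) bound the norm by $CA^{-1/2}+o(1)$, as required.

*The case $r\ge1$.* Put $j=r-1$, so that $g<\gamma_j(d_*)$. Keep the nodes from (B) at $x=d_*$, but choose the finite weights to solve

$$\nabla^l\varphi_t\big|_{t=k}=0\qquad(0\le l\le j),$$

with $\varphi_t$ as in Eq. (S20). Choose $\mu_\infty$ so that all weights sum to one.

By Lemma S1, after rescaling its rows this linear system converges to Eq. (S2). The limiting matrix is an invertible matrix of Vandermonde type. The new weights therefore converge to those in (B). In particular, $\gamma\to\gamma_j(d_*)$ and $|\mu_\infty|\ge c$.

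Equation (S5) gives $|\nabla^r\varphi_t|\le Cn^{-r}$ for $0\le t\le n-r$. Summing $r$ times from $t=k$, in either direction, yields

$$|\varphi_t|\le C(|t-k|/n)^r\qquad(0\le t\le n).\tag{S22}$$

The constant here does not depend on $A$.

Fix $b'\in(0,b)$ with $b'+(1-b')\gamma_j(d_*)>a$. Put

$$\rho^0_H=b'P+(1-b')\sigma_H,\qquad\rho^0_L=b'P+(1-b')\sigma_L.$$

Both states satisfy their fidelity promises with a constant margin. The part of their difference with weight at most $k$ is

$$Y=(1-b')\gamma\sum_{1\le t\le k}\varphi_tP_t.$$

Equations (S17) and (S22) give

$$\|Y\|_1^2\le D\|Y\|_{\rm F}^2\le\frac{C}{n^{2r}}\sum_{t\le k}(k-t)^{2r}\frac{m_t}D+o(1)\le\frac CA+o(1).$$

Write $Y=Y_+-Y_-$ for its positive and negative parts, which have the same trace $y=\|Y\|_1/2$. Define

$$\rho_H=\frac{\rho_H^0+Y_-}{1+y},\qquad\rho_L=\frac{\rho_L^0+Y_+}{1+y}.$$

Each fidelity changes by at most $y$, so both promises hold when $A$ is large. One of the states retains a maximally mixed component of constant weight. Their difference is $(\rho_H^0-\rho_L^0-Y)/(1+y)$, which has the form (S21). ∎

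## VI. Matching the bounds

In each proof, $\mathcal G_n$ is the intersection of the finitely many typical events used. None of these events depends on $\delta$.

*Proof of Theorem 1.* The lower bound follows from Proposition S10 and (D).

For the upper bound, apply Lemma S6 with $\tau=\tau_\eta$ and the polynomial attaining $\gamma_r(d_\eta)$. Take $h=\lceil\sqrt n\rceil$ and $k=\lceil\tau_\eta n\rceil+h$. Since $\tau_\eta\ge\tau_*$, Eq. (S3) and the monotonicity of $m_t$ give $m_t/D\ge e^{c\sqrt n}$ on the support of the filter. Hence $s(\omega)\to0$, including when $\eta=\eta_*$.

The support lies within $O(\sqrt n)$ of the binomial mean, so $I_t\ge cI/\sqrt n$ there. It has $O(\sqrt n)$ points, and $\omega_t^2\le Cn^{r-1}$. Therefore $V\le Cn^r/I$, and Eq. (S16) completes the proof. ∎

*Proof of Theorem 3.* Put $k_r=\tau_*n+(2r+\tfrac12)\log_\Lambda n$. By Eq. (S3), the integer $k$ in Proposition S11 equals $k_r+O(1)$. The two states constructed there have identical $k$-body marginals, so $k_{\min}>k$.

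For the converse, let $k'$ be the least integer with $m_{k'}\ge A'n^{2r}D$, where $A'$ is a large constant. Again $k'=k_r+O(1)$. Apply Lemma S6 at $k'$, with $\tau=\tau_*$, $h=1$, and the polynomial attaining $\gamma_r(d_*)$. Then

$$s(\omega)^2\le Cn^{2r}D/m_{k'}\le C/A'\le s_0^2.$$

By Eq. (S15), $B_\omega$ separates the promise classes. It is a sum of operators acting on at most $k'+2r+2$ sites, so $k_{\min}\le k'+2r+2$. ∎

*Proof of Theorem 2.* The filter in the preceding proof has

$$V=\sum_t\omega_t^2\frac D{m_t}\left(\frac{d+1}\eta\right)^t\le C\left(\frac{d+1}\eta\right)^{k_r}.$$

Equation (S16) gives the corresponding upper bound on $N_{\max}$.

For the lower bound, use the pair from Proposition S11. Since $k/n\to\tau_*>\tau_\eta$, there is a constant $\theta<1$ such that

$$\frac{I_{t+1}}{I_t}=\frac{(n-t)(d-1)\eta}{t+1}\le\theta\qquad(t\ge k).$$

Lemma S9 bounds the divergence of every available measurement by

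$$\frac{CI_k}{n^{2r}}\sum_{i\ge1}i^{2r}\theta^i+\frac{Cn^{12}\eta^k}{D}\le C\left(\frac\eta{d+1}\right)^k.$$

Here we used $m_k\le n^{2r}D/A$ and the exponential smallness of $(d+1)^k/D$. Since $k=k_r+O(1)$, result (D) gives the matching lower bound on $N_{\exp}$. Finally,

$$\left(\frac{d+1}\eta\right)^{k_r}=\left(\frac{d+1}\eta\right)^{\tau_*n}n^{(2r+1/2)\beta},$$

which is Eq. (6). ∎

## Use of Artificial Intelligence

This manuscript, including its proofs, was written by an AI model. The proofs have not been formally verified.
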